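# How Should One Cluster Standard Errors When Pairs Overlap?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Border-pair studies regress an outcome on a treatment and pair fixed effects, with each state belonging to several pairs, and cluster standard errors by both state and pair. We show that this variance estimator counts exactly one quarter of the covariance between overlapping pairs. With no treatment effect, a 5%-level $t$-test can reject up to 32.7% of the time, and we give the sharp bound for each number of neighbors. No other level of clustering is valid in general, and dyadic clustering fails under heterogeneous effects. We propose an estimator that is asymptotically exact under homogeneous effects and conservative under arbitrary heterogeneous and dynamic effects.

---

This paper studies regressions with pair fixed effects in which a unit may belong to several pairs. We find that the usual standard errors can be half as large as they should be, and we propose a replacement.

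The case of disjoint pairs is settled by de Chaisemartin and Ramirez-Cuellar (2024), hereafter CR. They prove that with pair fixed effects, the unit-clustered variance estimator is half the pair-clustered one, and they recommend the latter. But pairs often overlap. In the design of Dube, Lester, and Reich (2010), one stacks all pairs of adjacent counties in different states and gives each pair a fixed effect in each period. The treatment varies by state, and Missouri is compared with eight other states. States and borders are not nested, so those authors cluster on both, using the two-way estimator of Cameron, Gelbach, and Miller (2011). Since this includes the level CR recommend, one might expect it to be safe.

We show that it is not. If units belong to at most $\Delta$ pairs and the two sides of each comparison have equal size, the two-way estimator can be as small as $(\Delta+3)/(4\Delta)$ times the true variance, and no smaller. On the map of the contiguous United States, with independent state shocks and equally weighted borders, our formulas give an error rate of 16% for a 5%-level test. These figures exclude degrees-of-freedom adjustments, which we treat separately.

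The reason is simple. A pair fixed effect gives the two sides opposite residuals and opposite demeaned treatments, so each side carries half of the pair's regression score. Consider the Missouri–Kansas and Missouri–Iowa borders. The product of their scores splits into four equal terms. Only one of them, Missouri times Missouri, involves observations that share a cluster. The other three are dropped.

We then look for a remedy. Coarser clusters remove the bias entirely only if they contain whole connected components of the map. Dyadic clustering removes it under homogeneous effects, but under heterogeneous effects its error rate can approach 100%. Our estimator instead assigns to each unit the part of the score due to its own treatment, and adds one cross-product per pair. Its bias is a weighted sum of squared differences between unit-level effects and the overall effect. In panels, it uses variation that the pair fixed effects discard, and we prove that this is unavoidable among quadratic estimators that only multiply outcomes of nearby units.

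### Related literature

Stock and Watson (2008) and Cattaneo, Jansson, and Newey (2018) show that many fixed effects bias residual-based variance estimators, and a recent preprint (arXiv:2612.28905) takes up multiway clustering with many regressors. The general mechanism is therefore known. To our knowledge, the factor of one quarter and the sharp error rates for overlapping pairs are new.

Fafchamps and Gubert (2007) introduce the dyadic estimator, which Aronow, Samii, and Assenova (2015) and Tabord-Meehan (2019) analyze. Cameron and Miller (2014) note that in trade data, two-way clustering omits some error correlations. In our setting it fails even when it covers every error correlation. Xu and Yap (2024) show that heterogeneous effects can make two-way clustering anticonservative. The failure we find requires no treatment effect, though our counterexample for dyadic clustering is in their spirit.

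The first term of our estimator applies the shock-level approach of Adão, Kolesár, and Morales (2019) and Borusyak, Hull, and Jaravel (2022). We show that this term alone can miss half of the variance, and we supply the missing part.

Klosin and Roth (2026) construct a conservative variance estimator for known designs with finitely many exposures. Its bias depends on heterogeneity across the components of a graph that links potential outcomes never observed together. Our regression coefficient has a non-negligible term that is bilinear in neighbors' treatments. One can fit it into their framework by treating a pair's joint treatment as an exposure. Their graph is then connected whenever the map is, and in that case they show that no nontrivial valid quadratic estimator is exact under the sharp null. We obtain exactness by exploiting the absence of spillovers. We also allow continuous treatments and unknown assignment probabilities.

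Section 1 presents the theory, Section 2 illustrates it, Section 3 gives extensions, and Section 4 concludes. Proofs are in the Appendix.

## 1. Theoretical Results

### 1.1 Setup

There are $n$ units (states) and $T$ periods. The $P$ pairs (borders) are the edges $p=\{i,j\}$ of a fixed simple graph without isolated units. We write $j\sim i$ if $\{i,j\}$ is a pair, and let $\Delta$ be the largest number of pairs containing one unit.

Each pair contains one or more sites $k$ (county pairs). In every period, site $k$ has $n_{ik}\ge1$ observations from unit $i$ and $n_{jk}\ge1$ from unit $j$. Let
$$h_k=\frac{n_{ik}n_{jk}}{n_{ik}+n_{jk}},\qquad w_{ij}=w_p=\sum_{k\in p}h_k,\qquad d_i=\sum_{j\sim i}w_{ij}.$$
Unit $i$'s treatment path is $X_i\in\mathbb R^T$. Its outcome path along the border with $j$ is $Y_{ij}\in\mathbb R^T$, the average of its site-level mean outcomes with weights $h_k/w_p$. Regressing the outcome on the treatment and site-by-period fixed effects gives
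$$\widehat\tau=\frac1{\widehat H}\sum_pw_p(X_i-X_j)'(Y_{ij}-Y_{ji}),\qquad \widehat H=\sum_pw_p|X_i-X_j|^2 .$$

**Assumption 1 (Independent assignment).**

1. There are independent random elements $W_1,\dots,W_n$ such that $X_i$ and $(Y_{ij})_{j\sim i}$ are bounded functions of $W_i$.
2. The $X_i$ are nondegenerate and have a common mean $\mu$.

The leading case has $W_i=X_i$ and fixed potential outcomes, which may display any spatial pattern. Effects may be nonlinear, dynamic, and different on each border. Spillovers are excluded. If $\Delta=T=1$ and the treatment is binary, conditioning on the set of discordant pairs gives CR's design.

Let $\widetilde X_i=X_i-\mu$ and $H_i=d_i\mathbb E|\widetilde X_i|^2$. Unit $i$'s average effect and the target parameter are
$$\tau_i=\frac1{H_i}\sum_{j\sim i}w_{ij}\mathbb E[\widetilde X_i'Y_{ij}],\qquad \tau=\frac{\sum_iH_i\tau_i}{\sum_iH_i}.$$
With one period and a binary treatment, $\tau$ is the $w_{ij}$-weighted average of the effects $y_{ij}(1)-y_{ij}(0)$.

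Let $U_{ij}=Y_{ij}-\tau X_i$. We call effects *homogeneous* if $\mathbb E[\widetilde X_iU_{ij}']=0$ whenever $j\sim i$. This holds if the effect is zero or constant and any random shocks are independent of the treatments. Define the scores
$$s_p=w_p(X_i-X_j)'(U_{ij}-U_{ji}),\qquad S_i=\sum_{p\ni i}s_p,\qquad N=\sum_ps_p .$$
Then $\widehat\tau-\tau=N/\widehat H$ and $\mathbb E N=0$. We assume that $\Omega=\mathbb V(N)>0$. Hats on $U$, $s$, and $S$ mean that $\widehat\tau$ replaces $\tau$.

### 1.2 Properties of the Usual Variance Estimators

Let $\widehat{\mathbb V}_{unit}$ and $\widehat{\mathbb V}_{pair}$ be the Liang and Zeger (1986) estimators clustered by unit and by pair. The two-way estimator $\widehat{\mathbb V}_{two}$ is their sum minus the estimator clustered by unit-pair intersection. The dyadic estimator is $\widehat{\mathbb V}_{dyad}=\widehat H^{-2}\sum_{p,q:\,p\cap q\neq\emptyset}\widehat s_p\widehat s_q$.

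**Assumption 2.** At every site, $n_{ik}=n_{jk}$.

This holds in an unweighted regression on stacked county pairs.

**Lemma 1.** *Under Assumption 2, for any data with $\widehat H>0$:*

1. $\widehat{\mathbb V}_{pair}=\widehat H^{-2}\sum_p\widehat s_p^{\,2}$ *and* $\widehat{\mathbb V}_{unit}=\frac14\widehat H^{-2}\sum_i\widehat S_i^{\,2}$.
2. $\widehat{\mathbb V}_{two}=\widehat{\mathbb V}_{unit}+\frac12\widehat{\mathbb V}_{pair}$ *and* $\widehat{\mathbb V}_{dyad}=4\widehat{\mathbb V}_{unit}-\widehat{\mathbb V}_{pair}$. *Therefore,*
$$\widehat{\mathbb V}_{two}=\widehat{\mathbb V}_{pair}+\tfrac14\big(\widehat{\mathbb V}_{dyad}-\widehat{\mathbb V}_{pair}\big).$$

*Proof.* See Appendix A.

With disjoint pairs, the dyadic and pair-clustered estimators coincide, and Point 2 returns CR's factor of two.

For each estimator, let $\Omega_\bullet$ be the expectation of $\widehat H^2\widehat{\mathbb V}_\bullet$ when $\tau$ is used in place of $\widehat\tau$. Let $\kappa_\bullet=\Omega_\bullet/\Omega$, so that a ratio below one means a downward bias.

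**Theorem 1.** *Suppose that Assumptions 1 and 2 hold.*

1. *If effects are homogeneous, then*
$$\kappa_{dyad}=1,\qquad\kappa_{unit}=\frac{1+\kappa_{pair}}4,\qquad\kappa_{two}=\frac{1+3\kappa_{pair}}4 .$$
2. *For arbitrary effects,*
$$\kappa_{pair}\ge\frac1\Delta,\qquad\kappa_{unit}\ge\frac{\Delta+1}{4\Delta},\qquad\kappa_{two}\ge\frac{\Delta+3}{4\Delta}.$$
*For every $\Delta$, all three bounds are attained in an example with no treatment effect.*
3. *Fix any graph and i.i.d. treatments. The minimum of $\kappa_{pair}$ over nonrandom outcomes is $2/\lambda$, where $\lambda\ge\Delta+1$ is the largest eigenvalue of the graph's unweighted Laplacian.*
4. *With heterogeneous effects, $\kappa_{dyad}$ can be positive and arbitrarily close to zero, even if $\Delta=2$ and $T=1$.*

*Proof.* See Appendix B.

Point 1 shows that two-way clustering removes exactly a quarter of the bias of pair clustering. Under homogeneous effects, it is unbiased only when clustering by pair would have been enough. Keeping the intersection term, as in Davezies, D'Haultfœuille, and Guyonvarch (2018), gives the ratio $(1+5\kappa_{pair})/4$, which can also approach $1/4$. Point 3 shows that every graph with an overlap admits outcomes for which $\kappa_{two}\le3/4$.

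We now convert these ratios into error rates, along sequences with $n\to\infty$.

**Assumption 3.**

1. For a constant $C$, $|X_i|\le C$, $|Y_{ij}|\le C$, and $\mathbb E|\widetilde X_i|^2\ge1/C$.
2. $(\max_id_i)(\sum_id_i^2)^{1/2}/\Omega\to0$.

Point 2 holds if $\Omega$ is of order $\sum_id_i^2$ and each unit's share of that sum vanishes uniformly. It allows $\Delta$ to grow.

**Theorem 2.** *Suppose that Assumptions 1–3 hold.*

1. *For each of the four estimators, if $\kappa_\bullet\to\kappa\in(0,\infty)$, then $(\widehat\tau-\tau)/\widehat{\mathbb V}_\bullet^{1/2}\xrightarrow{d}\mathcal N(0,1/\kappa)$.*
2. *Consider sequences with at most $\Delta$ pairs per unit. The largest limiting error rate of the pair-, unit-, or two-way-clustered 5%-level test is $2\Phi(-1.96\sqrt{\underline\kappa})$, where $\underline\kappa$ is its bound in Point 2 of Theorem 1. For the dyadic test, the supremum is 100% if $\Delta\ge2$.*

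*Proof.* See Appendix E.

**Table 1. Largest limiting error rates of 5%-level tests (percent)**

| Clustering | $\Delta=1$ | $\Delta=2$ | $\Delta=4$ | $\Delta=8$ | $\Delta\to\infty$ |
|---|---|---|---|---|---|
| Unit | 16.6 | 23.0 | 27.3 | 29.9 | 32.7 |
| Pair | 5.0 | 16.6 | 32.7 | 48.8 | 100 |
| Two-way | 5.0 | 12.1 | 19.5 | 25.0 | 32.7 |

Up to rounding, the first column is CR's result. Theorem 2 also gives a correction that requires no data. Doubling a unit- or two-way-clustered standard error yields an asymptotically valid test, and no smaller factor works for all graphs.

### 1.3 Would Another Level of Clustering Work?

Take $T=1$, i.i.d. treatments, and two observations per pair. Let $\widehat\psi_o$ be observation $o$'s demeaned treatment times its residual, and consider
$$\widehat{\mathbb V}_K=\widehat H^{-2}\sum_{o,o'}K_{oo'}\widehat\psi_o\widehat\psi_{o'},$$
where $K$ is fixed and positive semidefinite, with ones on its diagonal. This class contains one-way clustering on any partition of the observations. It also contains the estimators of Conley (1999) with a positive semidefinite kernel. Let $\bar k$ be the average entry of $K$. For a partition, $\bar k$ is the Herfindahl index of the cluster sizes.

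**Theorem 3.**

1. *$\Omega_K\ge\Omega$ for all nonrandom outcomes if and only if $K_{oo'}=1$ whenever $o$ and $o'$ lie in the same connected component. On a connected graph, this forces $\widehat{\mathbb V}_K=0$.*
2. *Suppose that every unit belongs to $\Delta$ pairs, and let $\lambda_2$ be the second largest eigenvalue of the adjacency matrix. If $Y_{ij}=\eta_i$, with $(\eta_i)$ i.i.d. and independent of the treatments, then*
$$\kappa_K\le\frac12+\frac{1+\lambda_2}{2(\Delta+1)}+\bar k .$$

*Proof.* See Appendix C.

Point 1 leaves room for large clusters to make the bias small, as large regions can on a lattice. Point 2 shows that this is not possible in general. On the complete graph, $\lambda_2=-1$. Every partition into small clusters then misses at least half of the variance in the limit, even with independent shocks.

### 1.4 A Variance Estimator for Heterogeneous Effects

This subsection does not require Assumption 2. Let $\overline X=\sum_id_iX_i/\sum_id_i$ and $\overline U=\sum_i\sum_{j\sim i}w_{ij}\widehat U_{ij}/\sum_id_i$. Define
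$$\widehat R_i=(X_i-\overline X)'\sum_{j\sim i}w_{ij}(\widehat U_{ij}-\widehat U_{ji}),$$
$$\widehat q_p=w_p^2\,\big[(X_i-\overline X)'(\widehat U_{ji}-\overline U)\big]\,\big[(X_j-\overline X)'(\widehat U_{ij}-\overline U)\big].$$
In $\widehat q_p$ the residuals are swapped: each unit's treatment multiplies its neighbor's residual. Let
$$\widehat{\mathbb V}_{own}=\frac{\sum_i\widehat R_i^2}{\widehat H^2},\qquad\widehat{\mathbb V}_{swap}=\widehat{\mathbb V}_{own}+\frac{2\sum_p\widehat q_p}{\widehat H^2},\qquad\widehat{\mathbb V}_*=\max\big(\widehat{\mathbb V}_{own},\widehat{\mathbb V}_{swap}\big).$$

Standard software computes $\widehat{\mathbb V}_{own}$. Enter each pair in both orders, and regress $Y_{ijt}-Y_{jit}$ on $X_{it}-X_{jt}$ and period effects, with weights $w_{ij}$ and instrument $X_{it}$. The coefficient is $\widehat\tau$, and clustering on $i$ gives $\widehat{\mathbb V}_{own}$.

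To define $\Omega_{own}$ and $\Omega_{swap}$, we replace $\widehat\tau$, $\overline X$, and $\overline U$ by $\tau$, $\mu$, and $\bar u=\sum_i\sum_{j\sim i}w_{ij}\mathbb EU_{ij}/\sum_id_i$.

**Theorem 4.** *Suppose that Assumption 1 holds.*

1. *For arbitrary effects,*
$$\Omega_{swap}=\Omega+\sum_iH_i^2(\tau_i-\tau)^2 .$$
2. *If effects are homogeneous, $\Omega_{own}=\Omega_{swap}=\Omega$. However, on every graph there is an example with $T=2$ and all $\tau_i$ equal in which $\Omega_{own}=\Omega/2$.*
3. *Under Assumption 3, the limit superior of the error rate of the 5%-level test using $\widehat{\mathbb V}_*$ is at most 5%. The error rate converges to 5% if effects are homogeneous.*

*Proof.* See Appendices D and E.

Point 1 is the overlapping-pairs counterpart of the bias formula for pair clustering in CR. Variation in effects across a unit's borders, across periods, or across lags adds nothing to the bias. Only the differences between the $\tau_i$ matter. Point 2 shows that the swap term is needed even when all units are identical.

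The swap term uses outcomes in levels. Fixed pair-level shocks do not change its expectation, but they do add noise to it. If $T=1$, this can be avoided by replacing $\widehat q_p$ with
$$-\tfrac12w_p^2(X_i-\overline X)(X_j-\overline X)(\widehat U_{ij}-\widehat U_{ji})^2, \tag{1}$$
which leaves Points 1 and 3 unchanged. The next result shows that panels have no analogue of (1). In it, the $U_{ij}=u_{ij}(X_i)$ range over all bounded functions, as they do when residuals are formed at an arbitrary hypothesized effect. Let $D$ stack the differences $U_{ij}-U_{ji}$, one per pair.

**Theorem 5.** *Suppose that the graph is connected and that the $X_i$ are bounded and i.i.d., with a covariance matrix of rank at least two. Let $Q=D'G(X_1,\dots,X_n)D$, with $G$ bounded and symmetric. If $\mathbb EQ\ge\mathbb V(N)$ for all $u$, with equality whenever the $u_{ij}$ are constants, then $\mathbb EQ=\mathbb E[N^2]$ for all $u$.*

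*Proof.* See Appendix F.

The estimator $N^2$ is useless, since it gives a $t$-statistic of $\pm1$. Any estimator with the same expectation must multiply the outcomes of every two units, however distant. In panels, a local quadratic estimator that is both exact and conservative therefore cannot rely on within-pair differences alone.

### 1.5 Degrees-of-Freedom Adjustments

With two observations per fixed effect, some software multiplies clustered variances by approximately two (see CR). Under homogeneous effects, the adjusted ratios are $(1+\kappa_{pair})/2$ for unit clustering and $(1+3\kappa_{pair})/2$ for two-way clustering. The first is below one whenever $\kappa_{pair}<1$. The second is below one when $\kappa_{pair}<1/3$, and equals two when $\kappa_{pair}=1$. The adjustment lowers the largest error rate from 32.7% to 16.6%, but makes neither test valid in general.

## 2. Illustration on the Map of the United States

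The 48 contiguous states have 105 borders, ignoring the point contacts at Four Corners. The numbers of states with $1,\dots,8$ neighbors are $1,4,9,13,9,9,1,2$. Hence 822 ordered pairs of distinct borders share a state.

Take $T=1$, i.i.d. treatments, equal weights, and $Y_{ij}=\gamma_p+\eta_i+\varepsilon_{ij}$. The $\gamma_p$ are fixed. The state shocks $\eta_i$ and the local shocks $\varepsilon_{ij}$ are each i.i.d., and are independent of each other and of the treatments. Let $\rho=\mathbb V(\eta_i)/\mathbb V(\eta_i+\varepsilon_{ij})$. The scores have equal variances, and those of overlapping pairs have correlation $\rho/4$. Therefore $\kappa_{pair}=420/(420+822\rho)$.

**Table 2. Error rates of 5%-level tests on the U.S. map (percent)**

| Clustering | $\rho=0$ | $\rho=1/4$ | $\rho=1/2$ | $\rho=1$ |
|---|---|---|---|---|
| State | 17 | 21 | 23 | 26 |
| Border | 5 | 11 | 16 | 25 |
| Two-way | 5 | 9 | 12 | 16 |
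| $\widehat{\mathbb V}_*$ | 5 | 5 | 5 | 5 |

*Notes:* Entries are the large-sample approximations of Theorems 2 and 4, without degrees-of-freedom adjustments. They are not simulations. With the adjustment of Section 1.5, the two-way test would be about right at $\rho=1$ and conservative in the other columns.

We have not re-estimated any published regression. Under Assumption 2, a researcher can gauge the problem in a given study by comparing the unadjusted $\widehat{\mathbb V}_{two}$ with $\widehat{\mathbb V}_{dyad}=4\widehat{\mathbb V}_{two}-3\widehat{\mathbb V}_{pair}$.

## 3. Extensions

*Fixed treatments.* Suppose instead that treatments are nonrandom and that the linear model holds, with mean-zero errors that are uncorrelated unless two observations share a unit or a pair. This is the model that motivates two-way clustering. Scores of disjoint pairs are then uncorrelated, so $\Omega_{dyad}=\Omega$. By Lemma 1, Point 1 of Theorem 1 still holds. The bias is thus not a product of the design-based framework.

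*County fixed effects.* In our balanced panel, adding them replaces $X_i$ by its deviation from its time average. That deviation sums to zero over time, so the county effects drop out of the scores. All results apply to the time-demeaned $X_i$ and $Y_{ij}$.

*Unequal sizes.* Without Assumption 2, unit $i$ carries the share $n_{jk}/(n_{ik}+n_{jk})$ of site $k$'s score (Appendix A). Take a star whose center has $L$ times as many observations at each site as its $\Delta$ neighbors. Let treatments be i.i.d., and choose fixed outcomes so that $s_{\{i,j\}}=X_i-X_j$, with $i$ the center. Then
$$\kappa_{two}=\frac{2+(\Delta-1)/(1+L)^2}{\Delta+1},$$
which tends to zero as $\Delta$ and $L$ grow. In population-weighted regressions, no fixed multiple of the two-way estimator is always conservative. Theorem 4 still applies.

## 4. Conclusion

With disjoint pairs, clustering by pair undoes the bias that pair fixed effects create. With overlapping pairs, clustering by both unit and pair does not, because it omits three quarters of the covariance between overlapping pairs. If effects are homogeneous, the dyadic estimator corrects this. If treatments are as good as randomly and independently assigned and effects may be heterogeneous, we recommend $\widehat{\mathbb V}_*$.

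# Appendix

Below, $\sum_{ij}$ runs over ordered pairs with $j\sim i$.

## A. Proof of Lemma 1

By the Frisch–Waugh–Lovell theorem, a clustered estimator is $\widehat H^{-2}$ times the sum of squared cluster scores. An observation's score is its demeaned treatment times its residual.

Fix a site $k$ and a period $t$, and let $\alpha_{ik}=n_{jk}/(n_{ik}+n_{jk})$. Let $e_{kt}$ be unit $i$'s mean of $Y-\widehat\tau X$ minus unit $j$'s. Unit $i$'s observations have demeaned treatment $\alpha_{ik}(X_{it}-X_{jt})$ and mean residual $\alpha_{ik}e_{kt}$. Since $n_{ik}\alpha_{ik}=h_k$, their scores sum to
$$\alpha_{ik}h_k(X_{it}-X_{jt})e_{kt}.$$
Unit $j$'s scores sum to the same expression with $1-\alpha_{ik}$ in place of $\alpha_{ik}$. The same computation, with the treatment or the outcome in place of the residual, gives the formulas for $\widehat H$ and $\widehat\tau$.

Pair $p$'s score is therefore $\widehat s_p$, and under Assumption 2 each of its two units carries $\widehat s_p/2$. This proves Point 1, and shows that the intersection estimator equals $\widehat{\mathbb V}_{pair}/2$. Finally, $\sum_i\widehat S_i^{\,2}$ counts $\widehat s_p\widehat s_q$ once for each unit in $p\cap q$. It thus equals $\widehat H^2(\widehat{\mathbb V}_{dyad}+\widehat{\mathbb V}_{pair})$, and Point 2 follows. **QED.**

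## B. Proof of Theorem 1

Let $r_{ij}=w_{ij}\widetilde X_i'(U_{ij}-U_{ji})$, so that $s_p=r_{ij}+r_{ji}$. Its Hoeffding (1948) decomposition is $r_{ij}=m_{ij}+a_{ij}+b_{ij}$, where
$$m_{ij}=w_{ij}\mathbb E[\widetilde X_i'U_{ij}],\qquad a_{ij}=w_{ij}\widetilde X_i'(U_{ij}-\mathbb EU_{ji})-m_{ij},\qquad b_{ij}=-w_{ij}\widetilde X_i'(U_{ji}-\mathbb EU_{ji}).$$
Note that $m_i\equiv\sum_{j\sim i}m_{ij}=H_i(\tau_i-\tau)$, so $\mathbb EN=\sum_im_i=0$.

The term $a_{ij}$ is a mean-zero function of $W_i$, and $\mathbb E[b_{ij}|W_i]=\mathbb E[b_{ij}|W_j]=0$. Hence every $a$ is uncorrelated with every $b$. Two $a$ terms with different first indices are uncorrelated, and so are two $b$ terms from different pairs. Let
$$A=\sum_i\mathbb E\Big(\sum_{j\sim i}a_{ij}\Big)^2,\qquad A_0=\sum_{ij}\mathbb Ea_{ij}^2,\qquad B=\sum_p\mathbb E(b_{ij}+b_{ji})^2 .$$
These orthogonality relations and Lemma 1 give
$$\Omega=A+B,\qquad\Omega_{pair}=A_0+B+\sum_p(\mathbb Es_p)^2,\qquad4\Omega_{unit}=A+A_0+2B+\sum_i(\mathbb ES_i)^2. \tag{2}$$
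The last equality uses $S_i-\mathbb ES_i=\sum_{j\sim i}(a_{ij}+a_{ji}+b_{ij}+b_{ji})$. Therefore,
$$\Omega_{dyad}=\Omega+\sum_i(\mathbb ES_i)^2-\sum_p(\mathbb Es_p)^2. \tag{3}$$

*Point 1.* Homogeneity gives $m_{ij}=0$, so $\Omega_{dyad}=\Omega$ by (3). Lemma 1 gives the other two formulas.

*Point 2.* By the Cauchy–Schwarz inequality, $A\le\Delta A_0$, so $A_0+B\ge\Omega/\Delta$. By (2), $\Omega_{pair}\ge\Omega/\Delta$ and $4\Omega_{unit}\ge\Omega+\Omega/\Delta$. The third bound follows from $\Omega_{two}=\Omega_{unit}+\Omega_{pair}/2$.

For attainment, take i.i.d. treatments with covariance $\Sigma$ and nonrandom outcomes. Then $\tau=0$ and $m_{ij}=b_{ij}=0$. With $f_{ij}=w_{ij}\Sigma^{1/2}(Y_{ij}-Y_{ji})=-f_{ji}$,
$$\Omega=\sum_i\Big|\sum_{j\sim i}f_{ij}\Big|^2,\qquad\Omega_{pair}=2\sum_p|f_{ij}|^2. \tag{4}$$
On a $\Delta$-regular bipartite graph, set $f_{ij}$ equal to the same unit vector in the range of $\Sigma$ for all $i$ on the first side. Then $\Omega=n\Delta^2$ and $\Omega_{pair}=n\Delta$. Hence $\kappa_{pair}=1/\Delta$, and Point 1 gives the other two equalities.

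*Point 3.* Let $J$ be an oriented incidence matrix, so that $JJ'$ is the Laplacian. Stack the $f_{ij}$, one row per oriented pair, in a matrix $f$. By (4), $\kappa_{pair}=2\|f\|^2/\|Jf\|^2\ge2/\lambda$, in the Frobenius norm. Equality holds when $f$ is the outer product of a top right singular vector of $J$ and a nonzero vector in the range of $\Sigma$. Sending a unit flow from a unit with $\Delta$ neighbors to each of them shows that $\lambda\ge(\Delta^2+\Delta)/\Delta$.

*Point 4.* Take a cycle of length $2\ell\ge4$, with $w_p=1$ and independent fair signs $X_i$. Let $Y_{ij}=\delta_iX_i$, with $\delta_i=(-1)^i\cos(\pi i/\ell)$. Then
$$\delta_{i-1}+2\delta_i+\delta_{i+1}=\theta\delta_i,\qquad\theta=2-2\cos(\pi/\ell)\in(0,2].$$
Summing over $i$ gives $\sum_i\delta_i=0$, so $\tau=0$ and $s_p=(\delta_i+\delta_j)(1-X_iX_j)$. The products $X_iX_j$ are uncorrelated across pairs. Thus $\Omega=\sum_p(\mathbb Es_p)^2=\theta\sum_i\delta_i^2$, while $\mathbb ES_i=\theta\delta_i$. By (3), $\kappa_{dyad}=\theta$, which vanishes as $\ell\to\infty$. **QED.**

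## C. Proof of Theorem 3

Each observation in pair $p$ has score $\widehat s_p/2$. Let $\overline K_{pq}$ be the average of the four entries of $K$ linking pairs $p$ and $q$. Then $\Omega_K=\sum_{p,q}\overline K_{pq}\mathbb E[s_ps_q]$. The matrix $K$ is the Gram matrix of unit vectors, so its entries are at most one. The matrix $\overline K$ is positive semidefinite.

*Point 1.* Choose fixed outcomes such that $s_p=X_i-X_j$ and all other scores vanish. Then $\kappa_K=\overline K_{pp}$, which forces $\overline K_{pp}=1$. Next, for $p=\{i,j\}$ and $q=\{i,l\}$, choose $s_p=X_i-X_j$, $s_q=X_i-X_l$, and all other scores zero. Then $\kappa_K=(4+2\overline K_{pq})/6$, which forces $\overline K_{pq}=1$.

The Gram vectors of observations in the same pair or in overlapping pairs therefore coincide, so they are constant on each component. Conversely, component totals are independent with mean zero, so such a $K$ gives $\Omega_K=\Omega$. On a connected graph, $\widehat{\mathbb V}_K=(\sum_p\widehat s_p)^2/\widehat H^2=0$, by the normal equation.

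*Point 2.* For some $c>0$, $\mathbb E[s_ps_q]$ equals $4c$ if $p=q$, $c$ if the pairs share one unit, and zero otherwise. The covariance matrix of the scores is thus $c(2I+M'M)$, where $M$ is the unsigned incidence matrix. Now $MM'$ is $\Delta I$ plus the adjacency matrix. So $M'M\mathbf 1=2\Delta\mathbf 1$, and the other eigenvalues of $M'M$ are at most $\Delta+\lambda_2$. Hence $\Omega=cP(2+2\Delta)$, and
$$2I+M'M\preceq(2+\Delta+\lambda_2)I+(\Delta-\lambda_2)\mathbf 1\mathbf 1'/P .$$
Multiply by $\overline K$ and take traces. Since $\operatorname{tr}\overline K\le P$ and $\mathbf 1'\overline K\mathbf 1=P^2\bar k$,
$$\Omega_K\le cP\big[2+\Delta+\lambda_2+(\Delta-\lambda_2)\bar k\big].$$
Dividing by $\Omega$ and using $\lambda_2\ge-\Delta$ gives the result. **QED.**

## D. Proof of Points 1 and 2 of Theorem 4

Let $R_i$ and $q_p$ be $\widehat R_i$ and $\widehat q_p$ evaluated at $(\tau,\mu,\bar u)$. The decomposition in Appendix B and the equality $\Omega=A+B$ do not use Assumption 2.

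*Point 1.* Since $R_i=\sum_{j\sim i}r_{ij}$, orthogonality gives
$$\Omega_{own}=\sum_im_i^2+A+\sum_{ij}\mathbb Eb_{ij}^2=\Omega+\sum_im_i^2-2\sum_p\mathbb E[b_{ij}b_{ji}]. \tag{5}$$
Let $\Lambda_{ij}=\mathbb E[\widetilde X_iU_{ij}']$. For any constant vectors $c_1$ and $c_2$,
$$\big[\widetilde X_i'(U_{ji}-c_1)\big]\big[\widetilde X_j'(U_{ij}-c_2)\big]=\operatorname{tr}\big[\widetilde X_i(U_{ij}-c_2)'\;\widetilde X_j(U_{ji}-c_1)'\big].$$
The two matrix factors are independent, with expectations $\Lambda_{ij}$ and $\Lambda_{ji}$ whatever $c_1$ and $c_2$ are. Taking $(c_1,c_2)=(\bar u,\bar u)$ and then $(\mathbb EU_{ji},\mathbb EU_{ij})$,
$$\mathbb Eq_p=w_p^2\operatorname{tr}(\Lambda_{ij}\Lambda_{ji})=\mathbb E[b_{ij}b_{ji}]. \tag{6}$$
Equations (5) and (6) prove Point 1.

If $T=1$, then (6) equals $m_{ij}m_{ji}$. Expression (1), evaluated at $(\tau,\mu)$, is $r_{ij}r_{ji}/2$. Its expectation is $(m_{ij}m_{ji}+\mathbb E[b_{ij}b_{ji}])/2=\mathbb Eq_p$, as claimed in the text.

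*Point 2.* Homogeneity means that $\Lambda_{ij}=0$, so $m_i=0$ and (6) vanishes. For the example, let the $X_{it}$ be independent fair signs and let $Y_{ij}=(X_{i1},-X_{i2})'$. Then all $\tau_i=0$, and
$$r_{ij}=r_{ji}=w_p(X_{i2}X_{j2}-X_{i1}X_{j1}).$$
Hence $\Omega=8\sum_pw_p^2$ and $\Omega_{own}=4\sum_pw_p^2$. **QED.**

## E. Proof of Theorem 2 and of Point 3 of Theorem 4

Let $\epsilon_n=\|d\|_\infty\|d\|_2$, so that $\epsilon_n=o(\Omega)$. The constant $C$ may change from line to line. Assumption 3 implies that $|\tau|\le C$, and that $r_{ij}$, $a_{ij}$, and $b_{ij}$ are bounded by $Cw_{ij}$. We use two published results.

- (Efron and Stein 1981.) If changing $W_i$ alone changes $F(W_1,\dots,W_n)$ by at most $c_i$, then $\mathbb V(F)\le\frac12\sum_ic_i^2$.
- (McLeish 1974.) Suppose that a martingale difference array is bounded by constants tending to zero, and that its row sums of squares tend to one in probability. Then its row sums converge in distribution to $\mathcal N(0,1)$.

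*Step 1: concentration.* Let $Z_{ij}$ and $Z^*_{ij}$ be functions of $(W_i,W_j)$ bounded by $Cw_{ij}$, and let
$$F_1=\sum_i\Big(\sum_{j\sim i}Z_{ij}\Big)^2,\qquad F_2=\sum_{ij}Z_{ij}Z^*_{ij}.$$
Changing $W_i$ changes the $i$th square in $F_1$ by at most $Cd_i^2$, and the square of a neighbor $j$ by at most $Cw_{ij}d_j$. It changes $F_2$ by at most $C\sum_{j\sim i}w_{ij}^2$. Both totals are at most $Cd_i\|d\|_\infty$. Thus $F_1$ and $F_2$ have standard deviations at most $C\epsilon_n$.

*Step 2: normality.* The variables
$$\xi_i=\sum_{j\sim i}\big[a_{ij}+1\{j<i\}(b_{ij}+b_{ji})\big]$$
are martingale differences with respect to $\sigma(W_1,\dots,W_i)$. They sum to $N$, so $\mathbb E\sum_i\xi_i^2=\Omega$. By Step 1, $\sum_i\xi_i^2/\Omega\to1$ in probability. Moreover, $\xi_i^2\le C\|d\|_\infty^2\le C\epsilon_n=o(\Omega)$. Hence $N/\sqrt\Omega\xrightarrow{d}\mathcal N(0,1)$.

*Step 3: estimated parameters.* By the Efron–Stein inequality, $\Omega$ and $\mathbb V(\widehat H)$ are at most $C\|d\|_2^2$. Since $\|d\|_2^2\le\|d\|_\infty\|d\|_1$,
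$$\frac{\|d\|_2}{\|d\|_1}\le\frac{\|d\|_\infty}{\|d\|_2}\le\frac{C\epsilon_n}{\Omega}\to0 .$$
As $\mathbb E\widehat H=\sum_iH_i\ge\|d\|_1/C$, it follows that $\widehat H/\mathbb E\widehat H\to1$ in probability and that $\widehat\tau-\tau=O_{\mathbb P}(\|d\|_2/\|d\|_1)$. By independence across units, $\overline X-\mu$ has the same order, and so does
$$\overline U-\bar u=\|d\|_1^{-1}\sum_{ij}w_{ij}(U_{ij}-\mathbb EU_{ij})-(\widehat\tau-\tau)\overline X .$$

Consider the four estimators of Section 1.2, $\widehat{\mathbb V}_{own}$, and $\widehat{\mathbb V}_{swap}$, including its version based on (1). Each $\widehat H^2\widehat{\mathbb V}_\bullet$ is a polynomial in $(\widehat\tau,\overline X,\overline U)$, with Lipschitz constant at most $C\|d\|_2^2$ on bounded sets. Evaluating it at $(\tau,\mu,\bar u)$ therefore changes it by $O_{\mathbb P}(\|d\|_2^3/\|d\|_1)=O_{\mathbb P}(\epsilon_n)$. The result is a fixed linear combination of statistics of the forms $F_1$ and $F_2$, with expectation $\Omega_\bullet$. By Step 1,
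$$\widehat H^2\widehat{\mathbb V}_\bullet/\Omega-\kappa_\bullet\xrightarrow{\mathbb P}0. \tag{7}$$

*Step 4: conclusion.* The $t$-statistic equals $(N/\sqrt\Omega)/(\widehat H^2\widehat{\mathbb V}_\bullet/\Omega)^{1/2}$. Step 2 and (7) give Point 1 of Theorem 2. Together with Theorem 1, they also give the upper bounds in Point 2.

For attainment, take a growing number of independent copies of the examples in Points 2 and 4 of Theorem 1. The ratios $\kappa_\bullet$ are unchanged. Assumption 3 holds, because $\Omega$ is of order $n$ and $\epsilon_n$ is of order $\sqrt n$.

Finally, (7) implies that $\widehat H^2\widehat{\mathbb V}_*/\Omega=\max(\kappa_{own},\kappa_{swap})+o_{\mathbb P}(1)$. By Appendix D, this maximum is at least one, and equals one under homogeneous effects. This proves Point 3 of Theorem 4. **QED.**

## F. Proof of Theorem 5

The first step parallels the correlation-matrix characterization in Klosin and Roth (2026). The second uses the pair structure.

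Since $N$ is linear in $D$, we can write $Q-N^2=D'G^0D$, with $G^0$ bounded and symmetric. Define the symmetric bilinear forms
$$\beta_0(u,v)=\mathbb E[D(u)'G^0D(v)],\qquad\beta(u,v)=\beta_0(u,v)+\Big(\sum_im_i(u)\Big)\Big(\sum_im_i(v)\Big),$$
where $m_i(u)=\sum_{j\sim i}w_{ij}\mathbb E[\widetilde X_i'u_{ij}(X_i)]$. Then $\beta(u,u)=\mathbb EQ-\mathbb V(N)\ge0$. By the Cauchy–Schwarz inequality, $\beta(u,u)=0$ implies $\beta(u,\cdot)=0$.

*Step 1.* Let $u$ and $v$ vanish outside unit $i$'s outcomes, which we stack in vectors $u_i$ and $v_i$. Conditioning on $X_i$,
$$\beta_0(u,v)=\mathbb E[u_i(X_i)'G_i(X_i)v_i(X_i)]$$
for a bounded matrix function $G_i$. If $u$ is constant, then $\beta(u,\cdot)=0$ and $m_i(u)=0$, so this expectation vanishes for every $v_i$. Hence $G_i=0$ almost surely, and $\beta(u,u)=m_i(u)^2$ for every $u$ supported on unit $i$.

In particular, such a $u$ lies in the kernel of $\beta$ when $m_i(u)=0$. Decomposing general $u$ and $v$ by unit, it follows that $\beta(u,v)=m(u)'\Gamma m(v)$ for a symmetric matrix $\Gamma$. The vector $m(u)$ can take any value in $\mathbb R^n$, so $\Gamma$ is positive semidefinite, with ones on its diagonal.

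*Step 2.* Let $\Sigma=\mathbb V(X_i)$. By the rank condition, there are periods $s$ and $t$ with $\Sigma_{ss}\Sigma_{tt}>\Sigma_{st}^2$. Fix a pair $p=\{i,j\}$, and let $e_s$ and $e_t$ be coordinate vectors of $\mathbb R^T$. Let the only nonzero components of $u$ and $v$ be $u_{ij}=\widetilde X_{is}e_s$ and $v_{ji}=\widetilde X_{jt}e_t$. Define $u^*$ and $v^*$ by exchanging $e_s$ and $e_t$. The diagonal block $G^0_{pp}$ is symmetric, so
$$\beta_0(u,v)=-\mathbb E\big[\widetilde X_{is}\widetilde X_{jt}\,e_s'G^0_{pp}e_t\big]=\beta_0(u^*,v^*).$$
By Step 1, the left side equals $(\Gamma_{ij}-1)w_p^2\Sigma_{ss}\Sigma_{tt}$, and the right side equals $(\Gamma_{ij}-1)w_p^2\Sigma_{st}^2$. Therefore $\Gamma_{ij}=1$.

Since $\Gamma$ is the Gram matrix of unit vectors, the vectors of paired units coincide. The graph is connected, so all entries of $\Gamma$ equal one. Hence $\beta_0=0$, which means that $\mathbb EQ=\mathbb E[N^2]$ for all $u$. **QED.**
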